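\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MOT}{\mathrm{MOT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\PCal}{\mathcal{P}}
\newcommand{\HCal}{\mathcal{H}}
\newcommand{\BCal}{\mathcal{B}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf On the Complexity of Approximating Multimarginal\\ Optimal Transport by Network Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large a flow network must be in order to approximate the multimarginal optimal transport (MOT) distance between three distributions on $n$ points. The standard linear program for this problem is known not to be a minimum-cost flow problem, but this does not exclude an exact or approximate reformulation on another network. We prove unconditional exponential lower bounds for such reformulations. First, we show that a network whose supplies and capacities are affine in the marginals, and whose optimal cost is within $\varepsilon$ of the MOT distance, needs $\exp(\min\{n,2^{c/\varepsilon}\}^c)$ arcs in the worst case, where $c>0$ is a universal constant. Thus the size is doubly exponential in $1/\varepsilon$, and accuracy of order $1/\log n$ already requires $\exp(n^c)$ arcs. This holds for the quadratic Wasserstein barycenter cost, even if the network and its arc costs depend arbitrarily on the cost tensor. Second, we prove a lower bound of $\exp(\min\{n,1/\varepsilon\}^c)$ for generalized flows, for all totally unimodular linear programs, and for their duals. This bound also holds when the marginals are uniform and the cost tensor varies. In particular, linear programs with three nonzero entries per column can be exponentially more succinct than those with two, even up to inverse polynomial error.
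\end{abstract}

\section{Introduction}
Multimarginal optimal transport (MOT) asks for the cheapest joint distribution with $m$ prescribed marginals; see \citet{Pass} for its applications. For $m=2$ it is a minimum-cost flow problem, and many of the best algorithms for it rely on this fact. The first case beyond the classical one is $m=3$. Given a cost tensor $C\in[0,1]^{n\times n\times n}$ and probability vectors $r=(r_1,r_2,r_3)$, it reads
\begin{equation}\label{prob:MOT}
\MOT(C,r)=\min\{\langle C,X\rangle : X\ge 0,\ r_k(X)=r_k \text{ for } k=1,2,3\},
\end{equation}
where $r_k(X)$ is the $k$-th marginal of the tensor $X$. A central instance is the free-support Wasserstein barycenter problem \citep{Agueh}. There the support points lie in a Euclidean space, and the cost of a triple $(v_1,v_2,v_3)$ is
\begin{equation}\label{def:barycenter}
\frac16\sum_{k=1}^3\Big\|v_k-\frac{v_1+v_2+v_3}{3}\Big\|_2^2 .
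\end{equation}

\citet{Lin22} showed that the linear program (LP) in Eq.~\eqref{prob:MOT} is not a minimum-cost flow problem: its constraint matrix is not totally unimodular. \citet{Lin20} proved the same for fixed-support barycenters. These results concern one way of writing the problem. The following two examples show that they do not decide whether MOT can be expressed as a flow problem.

\begin{example}
Suppose that $C_{abc}=C'_{ab}+C''_{bc}$. By gluing plans along the second marginal, $\MOT(C,r)$ is the sum of two classical transport costs. It is therefore the value of a minimum-cost flow problem with $2n^2$ arcs, although the constraint matrix of Eq.~\eqref{prob:MOT} is unchanged.
\end{example}

\begin{example}\label{example:cycle}
Fix any $C$. By duality, $\MOT(C,r)=\max_{k\le s}\langle y^k,r\rangle$, where $y^1,\ldots,y^s$ are basic dual solutions and $s=2^{O(n\log n)}$. Take a directed cycle with $s$ arcs. Choose supplies, linear in $r$, so that conservation forces the flow on arc $k$ to be $\theta-\langle y^k,r\rangle$ for a common $\theta$. Give unit cost to the first arc and zero cost to the others. The minimum cost is $\MOT(C,r)-\langle y^1,r\rangle$. Hence every MOT problem is a minimum-cost flow problem on a sufficiently large network.
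\end{example}

The question is therefore one of size. Is there a network of polynomial size whose optimal cost equals, or at least approximates, the MOT distance? We show that there is not.

\paragraph{Algorithms for flows and for the MOT problem.} Minimum-cost flow with polynomially bounded data is solvable in almost-linear time \citep{Chen}. Generalized flow problems, that is, LPs with at most two nonzero entries per column, admit a strongly polynomial algorithm \citep{Dadush} and a nearly linear time algorithm on moderately dense graphs \citep{Jiang}. For the MOT problem, \citet{Lin22} obtained accuracy $\varepsilon$ in time $\widetilde O(m^3n^m\varepsilon^{-2})$. \citet{Augustino} improved this to $\widetilde O(m^2n^m\varepsilon^{-1})$, and noted that general interior-point methods reach high accuracy in time $\widetilde O(\mathrm{poly}(m)n^{m+1/2})$. The NP-hardness results of \citet{Altschuler} concern a growing number of marginals, and do not apply to Eq.~\eqref{prob:MOT}.

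\paragraph{Lower bounds for reformulations.} Lower bounds for general extended formulations, such as that of \citet{Rothvoss}, cannot help here, since Eq.~\eqref{prob:MOT} is itself an LP of size $n^3$. The closest earlier work is that of \citet{Fiorini}. They proved exponential lower bounds for exact extended formulations by \emph{uncapacitated} source--sink flows, and asked about capacitated flows. Their method counts paths and applies already to the bipartite matching polytope, so it does not distinguish $m=3$ from $m=2$. Our bounds allow capacities, arbitrary real coefficients, and approximation error.

\paragraph{Contribution.} We use the usual model of extended formulations, in which the input enters the auxiliary LP affinely. Below, $c>0$ is a universal constant.
\begin{enumerate}
\item We construct barycenter costs for which every minimum-cost flow formulation with error $\varepsilon$ has at least $\exp(\min\{n,2^{c/\varepsilon}\}^c)$ arcs (Theorem~\ref{Theorem:flow}). Networks of polynomial size therefore cannot reach error $o(1/\log\log n)$. At error $c/\log n$, the construction of Example~\ref{example:cycle} is optimal up to the power of $n$ in the exponent.
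\item We prove the lower bound $\exp(\min\{n,1/\varepsilon\}^c)$ for every formulation whose matrix is totally unimodular or has at most two nonzero entries per column, and for the duals of these formulations (Theorem~\ref{Theorem:general}). It holds both for a fixed cost and for fixed uniform marginals.
\end{enumerate}
Both proofs embed the kernel of a sparse matrix $A$ of large girth into the MOT problem. This kernel contains bounded vectors that correlate with a random sign vector. In a small formulation, each variable can correlate strongly with only a few of the signs. Sparse vectors, in turn, are nearly orthogonal to the kernel, and this has a dual certificate. The main work is to choose the certificates for all variables consistently, so that they form feasible directions of the formulation. Moving along these directions then violates a constraint of the MOT problem.

\paragraph{Organization.} Section~\ref{sec:prelim} defines formulations and gives their basic properties. Section~\ref{sec:hard} constructs the hard instances and derives a criterion for lower bounds. Section~\ref{sec:flow} treats minimum-cost flows, and Section~\ref{sec:general} treats generalized flows and totally unimodular programs. Section~\ref{sec:conclusion} lists the questions that remain open.

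\paragraph{Notation.} We write $[n]=\{1,\ldots,n\}$, and $\Delta^n$ is the probability simplex. For vectors and matrices, $|\cdot|$ and inequalities are entrywise. A vector is $k$-sparse if it has at most $k$ nonzero entries. The vector $\mathrm{top}_k(v)$ keeps $k$ entries of $v$ of largest magnitude and sets the others to zero, so that $\|v-\mathrm{top}_k(v)\|_\infty\le\|v\|_2/\sqrt k$. The orthogonal projection onto a subspace $W$ is $\Pi_W$. The symbols $O$, $\Omega$ and $\Theta$ hide universal constants.

\section{Preliminaries}\label{sec:prelim}
In this section, we define approximate formulations and record the property of them that our proofs use.

\subsection{Approximate formulations}
We consider two families of MOT problems. Each is described by a convex function $h$ on a polytope $\PCal$.
\begin{itemize}
\item \emph{Fixed cost.} The tensor $C$ is given, $\PCal=(\Delta^n)^3$, and $h(r)=\MOT(C,r)$.
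\item \emph{Uniform marginals.} We have $r_k=\one/n$ for all $k$, $\PCal=[0,1]^{n\times n\times n}$, and $h(C)=-\MOT(C,r)$.
\end{itemize}
For a real matrix $G$ with $s\ge2$ columns, let $\LP(\gamma,b)=\min\{\langle\gamma,f\rangle: Gf=b,\ f\ge0\}$.

\begin{definition}\label{def:formulation}
An \emph{$\varepsilon$-formulation} with matrix $G$ is a function of one of the two forms
\[
\widetilde h(p)=h_0(p)+\LP(\gamma,b(p))\qquad\text{or}\qquad \widetilde h(p)=h_0(p)-\LP(\gamma(p),b),
\]
where $h_0(\cdot)$, $b(\cdot)$ and $\gamma(\cdot)$ are affine, such that $|\widetilde h(p)-h(p)|\le\varepsilon$ for all $p\in\PCal$. Its \emph{size} is $s$. A \emph{minimum-cost flow $\varepsilon$-formulation} of a cost tensor $C$ is an $\varepsilon$-formulation of its fixed-cost family, of the first form, in which $G$ is the node-arc incidence matrix of a directed graph.
\end{definition}

This is the affine notion of formulation used for general LPs \citep{Braun}, with a restriction on the matrix. Nothing is assumed about how the data are computed, or about their magnitude. Only the optimal value has to be approximated. A single network for the whole MOT problem, with arc costs affine in $C$ and supplies affine in $r$, gives formulations of both families.

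Capacities are covered at the price of doubling the size. An arc $(u,v)$ of capacity $\kappa$ is replaced by arcs $(u,w)$ and $(v,w)$, where the new node $w$ has demand $\kappa$ and the supply of $v$ increases by $\kappa$. The same substitution preserves the property of having at most two nonzero entries per column. Adding slack variables for upper bounds preserves total unimodularity. In the first form, the capacities may thus be affine functions of $p$.

\subsection{Properties of formulations}
Both forms in Definition~\ref{def:formulation} can be written as
\begin{equation}\label{eq:max-form}
\widetilde h(p)=\max_{x\in F}\Phi(x,p),\qquad F=(x^0+W)\cap\br^s_+,
\end{equation}
where $\Phi$ is affine in each argument and $W$ is a subspace. For the second form, $W=\ker G$. For the first form, $W$ is the row space of $G$, and $x$ is the vector of reduced costs. Indeed, choose an affine $f^0(p)$ with $Gf^0(p)=b(p)$ on $\PCal$. LP duality then gives Eq.~\eqref{eq:max-form} with $x^0=\gamma$ and $\Phi(x,p)=h_0(p)+\langle f^0(p),\gamma-x\rangle$. We call $W$ the \emph{subspace of the formulation}, and write $\Phi'(u,p)=\Phi(u,p)-\Phi(0,p)$.

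\begin{lemma}\label{Lemma:formulation}
Consider an $\varepsilon$-formulation and finitely many affine functions $\ell_g\le h$ on $\PCal$. There are points $x^g\in F$ such that
\begin{equation}\label{eq:sandwich}
\ell_g(p)-\varepsilon\le\Phi(x^g,p)\le h(p)+\varepsilon\quad\text{for all }p\in\PCal.
\end{equation}
Moreover, let $\bar x$ and $\bar\ell$ be convex combinations of the $x^g$ and the $\ell_g$ with the same coefficients. Every $u\in W$ with $|u|\le\bar x$ satisfies
\begin{equation}\label{eq:gap}
|\Phi'(u,p)|\le h(p)-\bar\ell(p)+2\varepsilon\quad\text{for all }p\in\PCal.
\end{equation}
\end{lemma}
\begin{proof}
We have $\min_{p\in\PCal}\max_{x\in F}(\Phi(x,p)-\ell_g(p))\ge-\varepsilon$. Since $\PCal$ is a polytope and $F$ is a nonempty polyhedron, LP duality allows us to exchange the minimum and the maximum, and the maximum is attained. This gives $x^g$. The upper bound in Eq.~\eqref{eq:sandwich} holds for every point of $F$. Finally, $\bar x\pm u\in F$, so $\Phi(\bar x,p)\pm\Phi'(u,p)\le h(p)+\varepsilon$, while $\Phi(\bar x,p)\ge\bar\ell(p)-\varepsilon$.
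\end{proof}

\section{Hard Instances}\label{sec:hard}
In this section, we construct the instances and reduce both lower bounds to a decomposition problem in the subspace $W$. Throughout, $N$ is a sufficiently large multiple of $8$, and $g$ is uniformly distributed on $\{-1,1\}^N$.

\subsection{A sparse matrix of large girth}
The \emph{support graph} of a matrix is the bipartite graph that joins row $j$ to column $i$ when the entry $(j,i)$ is nonzero.

\begin{lemma}\label{Lemma:matrix}
There are a matrix $A\in\{-1,0,1\}^{(N/4)\times N}$ and an integer $R=\Theta(\log N)$ with the following properties.
\begin{enumerate}
\item Each column has $96$ nonzero entries and each row has $384$. All row and column sums are zero.
\item The support graph has girth larger than $4R+4$.
\item There are vectors $\xi^g\in\ker A\cap[-1,1]^N$ with $\EE\langle g,\xi^g\rangle\ge N/60$.
\end{enumerate}
\end{lemma}
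\begin{proof}
By \citet{Erdos}, for each fixed degree there are regular graphs of logarithmic girth on every sufficiently large even number of vertices. Take a $384$-regular one on $N/4$ vertices and form its bipartite double cover. Split each vertex on one side into four vertices of degree $96$, which will be the columns. Neither operation decreases the girth. All degrees are even, so the edges decompose into even cycles. Alternating signs along these cycles gives the first two properties.

Let $\xi^g$ maximize $\langle g,\xi\rangle$ over $\ker A\cap[-1,1]^N$. By duality, the maximum is the $\ell_1$-distance from $g$ to the row space of $A$. As $w$ ranges over this space, the sets $\{i:w_i>0\}$ form a family of VC dimension at most $N/4$. By the Sauer--Shelah lemma there are at most $2^{0.82N}$ of them. If $\|g-w\|_1\le N/50$, then $\{i:g_i=1\}$ differs from $\{i:w_i>0\}$ in at most $N/50$ places. A Hamming ball of this radius has at most $2^{0.15N}$ points. Hence the distance exceeds $N/50$ with probability at least $1-2^{-0.03N}$.
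\end{proof}

We fix $A$, $R$ and $\xi^g$ from now on. The next definition describes what a formulation of our instances has to provide.

\begin{definition}\label{def:simulate}
A subspace $W\subseteq\br^s$ \emph{simulates $A$ with error $\delta$} if there are nonnegative vectors $x^g$ in a common coset of $W$ and a matrix $Q\in\br^{N\times s}$ such that
\begin{enumerate}
\item[\textnormal{(S1)}] $\EE\langle g,Qx^g\rangle\ge10^{-6}N$;
\item[\textnormal{(S2)}] $\|Qu\|_\infty\le3$ and $\|AQu\|_\infty\le\delta$ whenever $u\in W$ and $|u|\le\bar x$ for some $\bar x\in\mathrm{conv}\{x^g\}$.
\end{enumerate}
\end{definition}

\subsection{Embedding into the MOT problem}
We encode $A$ by a gadget in the spirit of \citet{DeLoera}. For $B\in\{A,A^\top\}$, define a three-partite hypergraph $\HCal(B)$ as follows. Its third vertex class is the set of columns of $B$. For each row $j$, list the nonzero positions $i_1,\ldots,i_d$ so that the signs alternate. Create vertices $w_{j,1},\ldots,w_{j,d}$, placed alternately in the first and second class, and hyperedges
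\[
e(j,i_k)=\{w_{j,k},\,w_{j,k+1},\,i_k\},\qquad k\in[d],
\]
where $w_{j,d+1}=w_{j,1}$. There are $96N$ hyperedges, and each class has at most $48N$ vertices. Each vertex $w_{j,k}$ lies in exactly two hyperedges, and the corresponding entries of $B$ have opposite signs.

\begin{lemma}\label{Lemma:fixed-cost}
Let $n\ge48N$. There are three sets of $n$ unit vectors in $\br^{3n}$ whose cost tensor in Eq.~\eqref{def:barycenter} has the following property. For $\varepsilon\le10^{-9}$, the subspace of any $\varepsilon$-formulation of the fixed-cost family simulates $A$ with error $O(\varepsilon)$.
\end{lemma}
\begin{proof}
Add isolated vertices to $\HCal(A)$ until each class has $n$ vertices. Call two distinct vertices adjacent if they share a hyperedge. Each vertex has at most $192$ neighbors. By diagonal dominance, there are unit vectors indexed by the vertices whose inner products are $1/192$ for adjacent pairs and zero for the other pairs.

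Let $C_{abc}$ be one third of the number of nonadjacent pairs in the triple $(a,b,c)$. Expanding Eq.~\eqref{def:barycenter} shows that the barycenter cost of this triple is $1/3-(1-C_{abc})/576$. After rescaling, we therefore have an $\varepsilon'$-formulation for $C$ with $\varepsilon'=576\varepsilon\le10^{-6}$. We restrict it to marginals that vanish on the isolated vertices.

The tensor $C$ vanishes exactly on the hyperedges. Indeed, if $a,b,c$ are pairwise adjacent, then $a$ and $b$ were created for the same row $j$, and both must lie in $e(j,c)$. On all other triples, $C\ge1/3$.

We now construct dual solutions. Set $y^g_i=\xi^g_i/2400$ on the third class. For each row $j$, set $y^g=0$ at $w_{j,1}$ and continue around the cycle so that $y^g$ sums to zero on every hyperedge. This is consistent because $(A\xi^g)_j=0$. The sum of $y^g$ over any triple has magnitude at most $769/2400<1/3$. Hence $y^g$ is dual feasible, and $\ell_g(r)=\langle y^g,r\rangle$ satisfies $\ell_g\le h$. Let $x^g$ be given by Lemma~\ref{Lemma:formulation}.

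Identify a triple $(a,b,c)$ with the corresponding three point masses. Then $h(a,b,c)=C_{abc}$, and every affine function on $\PCal$ is a sum of a function of $a$, a function of $b$ and a function of $c$. Fix vertices $a_0,b_0$ in the first two classes, and define
\[
(Qu)_i=\Phi'(u,(a_0,b_0,i)).
\]

We verify (S1). By Eq.~\eqref{eq:sandwich}, the function $\Phi(x^g,\cdot)-\ell_g$ is at least $-\varepsilon'$ on all triples and at most $\varepsilon'$ on the hyperedges. Given a triple, take one hyperedge through each of its vertices. These three hyperedges can be regrouped into the given triple and two others. So the function has magnitude at most $5\varepsilon'$ on every triple. Since $\EE g=0$, $|y^g_{a_0}+y^g_{b_0}|\le1$ and $\EE|\sum_ig_i|\le\sqrt N$, we obtain
\[
\EE\langle g,Qx^g\rangle\ge\frac{N}{60\cdot2400}-\sqrt N-5\varepsilon'N\ge10^{-6}N.
\]

For (S2), Eq.~\eqref{eq:gap} gives $|(Qu)_i|\le4/3+2\varepsilon'\le3$. It also gives $|\Phi'(u,e)|\le2\varepsilon'$ for every hyperedge $e$. Moreover,
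\[
(AQu)_j=\sum_{i:A_{ji}\ne0}A_{ji}\,\Phi'(u,e(j,i)).
\]
Indeed, the contributions of $a_0,b_0$ cancel on the left because row $j$ sums to zero, and those of the vertices $w_{j,k}$ cancel on the right because the signs alternate. Therefore $\|AQu\|_\infty\le768\varepsilon'$.
\end{proof}

\begin{lemma}\label{Lemma:uniform}
Let $n\ge96N$ and $\varepsilon\le N^{-2}$. The subspace of any $\varepsilon$-formulation of the uniform-marginal family simulates $A$ with error $O(1/N)$.
\end{lemma}
\begin{proof}
We use $\HCal(A^\top)$, whose hyperedges are $e(i,j)$ for $A_{ji}\ne0$, together with one additional disjoint hyperedge $e_0$. Let $k=\lfloor n/(96N)\rfloor$ and $\omega=k/n\ge1/(192N)$. In each marginal, regard $k\deg(v)$ of the $n$ points as copies of the vertex $v$ of $\HCal(A^\top)$, and the remaining points as copies of the vertex of $e_0$. Restrict to costs that do not distinguish copies. This gives an $\varepsilon$-formulation of the MOT problem on the vertices, with arbitrary costs in $[0,1]$, mass $\omega\deg(v)$ at $v$, and the remaining mass on $e_0$.

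Define a plan $X^g$ by putting mass $\omega(1+A_{ji}\xi^g_i)$ on $e(i,j)$ and the remaining mass on $e_0$. It has the required marginals, because the signs alternate and $A\xi^g=0$. Apply Lemma~\ref{Lemma:formulation} to $\ell_g(C)=-\langle C,X^g\rangle$. Write $\Phi(x,C)=\Phi(x,0)-\langle C,\pi(x)\rangle$, where $\pi$ is affine with linear part $\pi'$. For each $i$, choose $j(i)$ with $A_{j(i),i}\ne0$, and set
\[
(Qu)_i=\omega^{-1}A_{j(i),i}\,(\pi'u)_{e(i,j(i))}.
\]

The affine function $\Phi(x^g,\cdot)-\ell_g$ is at least $-\varepsilon$ on the cube $\PCal$. It is at most $\varepsilon$ at the center of the cube, where $h=\ell_g$. Hence $\|\pi(x^g)-X^g\|_1\le4\varepsilon$. So $(Qx^g)_i$ equals $\xi_i^g$ plus a term independent of $g$, up to an error $4\varepsilon/\omega=O(1/N)$. This proves (S1).

Let $u$ be as in (S2), let $V=\pi'u$, and let $\bar X$ be the corresponding convex combination of the $X^g$. Applying Eq.~\eqref{eq:gap} at $C$ and at $0$ gives
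\[
|\langle C,V\rangle|\le\langle C,\bar X\rangle+h(C)+4\varepsilon.
\]
If $C$ is the indicator of one hyperedge $e(i,j)$, the right-hand side is at most $2\omega+4\varepsilon$. Thus $\|Qu\|_\infty\le3$. Next, fix a vertex $v$ of $\HCal(A^\top)$. The right-hand side equals $4\varepsilon$ if $C$ is the indicator of all triples through $v$, or of those triples through $v$ that are not hyperedges. So the sum of $V$ over the hyperedges through $v$ has magnitude at most $8\varepsilon$.

Applied along the cycle of $i$, this gives $\omega(Qu)_i=A_{ji}V_{e(i,j)}+O(\varepsilon)$ whenever $A_{ji}\ne0$. Applied at the vertex $j$, it then gives $\omega(AQu)_j=O(\varepsilon)$. Since $\varepsilon/\omega=O(1/N)$, this proves (S2).
\end{proof}

\subsection{A criterion for lower bounds}
For a matrix $Y$ with $s$ rows, we write $Y_e$ for its row with index $e\in[s]$.

\begin{lemma}\label{Lemma:criterion}
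Suppose that $W\subseteq\br^s$ simulates $A$ with error $\delta$. There are $\bar x\in\br^s_+$ and a matrix $\Psi\in\br^{s\times N}$ with columns in $W$ such that
\begin{equation}\label{eq:rows}
\|\Psi_e\|_\infty\le2\bar x_e,\qquad\|\Psi_e\|_2\le6\sqrt{\log s}\;\bar x_e\qquad\text{for all }e\in[s],
\end{equation}
and the following holds. If $\Psi=YA+Z$, where $Y$ and $Z$ have columns in $W$ and satisfy $\|Y_e\|_\infty\le\alpha_1\bar x_e$ and $\|Z_e\|_\infty\le\alpha_2\bar x_e$ for all $e$, with $\alpha_1,\alpha_2>0$, then
\begin{equation}\label{eq:criterion}
\alpha_1\delta+3\alpha_2\ge10^{-6}.
\end{equation}
\end{lemma}
\begin{proof}
For each $e$, let $g(e)$ maximize $x^g_e$ over $g$. Define
\[
\bar x=\frac12\EE x^g+\frac1{2s}\sum_{e=1}^sx^{g(e)},\qquad\Psi=\EE[x^gg^\top].
\]
Then $\EE x^g_e\le2\bar x_e$ and $0\le x^g_e\le2s\bar x_e$. The columns of $\Psi$ lie in $W$ because $\EE g=0$, and the first bound in Eq.~\eqref{eq:rows} is immediate. Let $v$ be a unit vector and $\tau=\sqrt{2\log s}\ge1$. Hoeffding's inequality gives $\EE(\langle g,v\rangle-\tau)_+\le e^{-\tau^2/2}/\tau\le\tau/s$. Hence
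\[
\langle\Psi_e,v\rangle=\EE[x^g_e\langle g,v\rangle]\le2\bar x_e\tau+2s\bar x_e\cdot\tau/s=4\tau\bar x_e,
\]
which proves the second bound. Finally, apply (S2) to the suitably rescaled columns of $Y$ and $Z$. Together with (S1), this gives
\[
10^{-6}N\le\tr(Q\Psi)=\tr(AQY)+\tr(QZ)\le\alpha_1\delta N+3\alpha_2N.\qedhere
\]
\end{proof}

\section{Lower Bound for Minimum-Cost Flow}\label{sec:flow}
In this section, $W$ is the row space of a node-arc incidence matrix, so its elements are differences of node potentials. We can thus apply nonlinear maps to the potentials without leaving $W$, and we use this freedom to construct the decomposition in Lemma~\ref{Lemma:criterion}.

\subsection{Technical lemmas}
We first approximate each sparse vector by a vector $A^\top y$ with $y$ bounded. Related dual witnesses are used in LP decoding of expander codes \citep{Feldman}. The additional property that we need is that $y$ depends on the sparse vector in a Lipschitz way. We obtain it from a height function on the columns of $A$, which decides which column may use which row.

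We identify a row of $A$ with the set of columns where it is nonzero. The distance between two columns is half of their distance in the support graph. For $H\in\br^N_+$ and $i\in j$, let
\[
H_{j\setminus i}=\max\{H_{i'}:i'\in j,\ i'\ne i\}.
\]
Sort the $96$ numbers $(H_{j\setminus i})_{j\ni i}$ in decreasing order, and let $T(H)_i$ be the average of those in positions $17,\ldots,32$. The map $T$ is continuous and monotone.

\begin{lemma}\label{Lemma:height}
To each $2^{R/2}$-sparse vector $a\in\br^N_+$ one can assign $H(a)\in\br^N_+$ with $H(a)=a+T(H(a))$, so that any two such vectors satisfy
\[
\|H(a)-H(a')\|_\infty\le2R\|a-a'\|_\infty.
\]
\end{lemma}
\begin{proof}
Let $H^0(a)=0$ and $H^{k+1}(a)=a+T(H^k(a))$. This sequence is nondecreasing. It suffices to prove the Lipschitz bound for every $H^k$: the case $a'=0$ then shows that the sequence is bounded, and we let $H(a)$ be its limit.

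Let $S_0$ be the union of the supports of $a$ and $a'$, which we may assume nonempty. Starting from $S_0$, repeatedly add a new column that has at least $17$ rows meeting the current set. We claim that this process stops after fewer than $|S_0|$ additions.

Otherwise, consider the first $|S_0|$ additions, and join each added column to an earlier column in each of $17$ of its rows. The resulting graph is simple, since two columns share at most one row. The edges coming from any one row form a forest. Merging consecutive edges from the same row therefore turns a cycle into a closed nonbacktracking walk in the support graph, of at most twice its length. So the graph has girth larger than $2R+2$. It has $2|S_0|$ vertices and $17|S_0|$ edges, and hence contains a subgraph of minimum degree at least three. By the girth bound, this subgraph has at least $2^R$ vertices. This contradicts $2|S_0|\le2^{R/2+2}$, and proves the claim.

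Let $S$ be the final set, so that $|S|\le2^{R/2+2}$. A column outside $S$ has at most $16$ rows meeting $S$. By induction, all $H^k(a)$ and $H^k(a')$ vanish outside $S$.

For $f\in\br^N_+$, let $\BCal(f)_i$ be the average of the $16$ largest numbers $f_{j\setminus i}$ if $i\in S$, and zero otherwise. The map $\BCal$ is monotone, subadditive and positively homogeneous. An average of $16$ order statistics is continuous and piecewise linear, and on each piece it is the average of $16$ of its arguments. Hence $|T(H)-T(H')|\le\BCal(|H-H'|)$ on $S$, and
\begin{equation}\label{eq:neumann}
|H^k(a)-H^k(a')|\le\|a-a'\|_\infty\sum_{l<k}\BCal^l(\one_S).
\end{equation}

Unfolding the definition, $\BCal^R(\one_S)_i$ is the probability that a certain random walk from $i$ stays in $S$ for $R$ steps. Each step chooses uniformly among $16$ distinct rows through the current column, and moves to another column of the chosen row. The walk remains in the ball of radius $2R$ around $i$ in the support graph, which is a tree.

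Fix a column $i'$ in this tree. At each position, at most one row leads toward $i'$. A step through that row decreases the distance to $i'$ by at most one, and every other step increases it by one. To end at $i'$, the walk must therefore use such a row at least $R/2$ times. This has probability at most $2^R16^{-R/2}=2^{-R}$. Summing over $i'\in S$ gives $\BCal^R(\one_S)\le\one_S/2$. Since also $\BCal(\one_S)\le\one_S$, the sum in Eq.~\eqref{eq:neumann} is at most $2R$ in every coordinate.
\end{proof}

The second lemma constructs the certificates. From now on we write $\eta=2^{-R/200}=N^{-\Omega(1)}$.

\begin{lemma}\label{Lemma:certificate}
There are maps $y$ and $z$, defined on the $2^{R/4}$-sparse vectors of $\br^N$ and vanishing at zero, such that $v=A^\top y(v)+z(v)$ and
\[
\|y(v)-y(v')\|_\infty\le17R\|v-v'\|_\infty,\qquad\|z(v)-z(v')\|_\infty\le\eta\|v-v'\|_\infty.
\]
\end{lemma}
\begin{proof}
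Let $L=\lfloor R/100\rfloor$, and let $a_i$ be the maximum of $|v_{i'}|$ over the columns $i'$ within distance $L$ of $i$. There are at most $2^{16L}$ such columns, so $a$ is $2^{R/2}$-sparse. Let $H=H(a)$. For $i\in j$, define
\[
\kappa_{ji}=\min\{a_i,(H_i-H_{j\setminus i})_+\},\qquad\bar\kappa_i=\sum_{j\ni i}\kappa_{ji}.
\]
At least $64$ rows through any column $i$ satisfy $H_{j\setminus i}\le T(H)_i=H_i-a_i$. Thus $\bar\kappa_i\ge64a_i$, and at most $32$ rows through $i$ satisfy $H_{j\setminus i}>H_i$.

Let $U_{ji}=A_{ji}\kappa_{ji}/\bar\kappa_i$ if $i\in j$ and $a_i>0$, and let $U_{ji}=0$ otherwise. Then $|U_{ji}|\le1/64$. Each row of $U$ has at most one nonzero entry, located at the strict maximizer of $H$ on that row. Let $M$ be the off-diagonal part of $-A^\top U$. Each row of $M$ then has $\ell_1$-norm at most $32/64$, and $M$ only connects columns at distance one. Hence $v^k=M^kv$ satisfies
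\begin{equation}\label{eq:decay}
|v^k_i|\le2^{-k}a_i\qquad\text{for }0\le k\le L.
\end{equation}
The diagonal of $A^\top U$ equals one on the support of $a$, so $A^\top Uv^k=v^k-v^{k+1}$. We may therefore define
\[
y(v)=\sum_{k<L}Uv^k,\qquad z(v)=v^L.
\]

It remains to prove the Lipschitz bounds. Let $\Delta=\|v-v'\|_\infty$, and use primes for the quantities built from $v'$. We have $\|a-a'\|_\infty\le\Delta$. By Lemma~\ref{Lemma:height}, $|\kappa_{ji}-\kappa'_{ji}|\le4R\Delta$ and $|\bar\kappa_i-\bar\kappa'_i|\le384R\Delta$. We claim that
\begin{equation}\label{eq:U}
a_i|U_{ji}-U'_{ji}|\le R\Delta.
\end{equation}
If $a_i=0$ or $a'_i=0$, this follows from $a_i\le\Delta$. Otherwise,
\[
|U_{ji}-U'_{ji}|\le\frac{|\kappa_{ji}-\kappa'_{ji}|}{\bar\kappa_i}+\frac{\kappa'_{ji}}{\bar\kappa'_i}\cdot\frac{|\bar\kappa_i-\bar\kappa'_i|}{\bar\kappa_i}\le\frac{10R\Delta}{64a_i}.
\]
Each row of $U-U'$ has at most two nonzero entries. By Eq.~\eqref{eq:decay} and Eq.~\eqref{eq:U}, every entry of $|U-U'|\,|v^k|$ is at most $2^{1-k}R\Delta$. So $d_k=\|v^k-v'^k\|_\infty$ satisfies
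\[
d_{k+1}\le\|M'(v^k-v'^k)\|_\infty+\|(M-M')v^k\|_\infty\le d_k/2+96\cdot2^{1-k}R\Delta.
\]
By induction, $d_k\le2^{-k}(1+384Rk)\Delta$. For large $R$ this gives $d_L\le\eta\Delta$. Finally,
\[
\|y(v)-y(v')\|_\infty\le\sum_{k<L}\big(d_k/64+2^{1-k}R\Delta\big)\le17R\Delta.\qedhere
\]
\end{proof}

The third lemma replaces arbitrary potentials by sparse ones. It uses random hierarchical partitions, as do the classical embeddings of transport distances into $\ell_1$ \citep{Charikar}.

\begin{lemma}\label{Lemma:sparse}
Let $\mathcal V\subseteq\br^N$ have at most $q\ge2$ points, and let $k$ be a positive integer. There is a random map $\sigma:\mathcal V\to\br^N$, drawn from a finite set of maps with $(k\log_2q)$-sparse values, such that
\[
\EE\big\|(v-\sigma(v))-(v'-\sigma(v'))\big\|_\infty\le O\Big(\frac{\log q}{\sqrt k}\Big)\|v-v'\|_2\qquad\text{for all }v,v'\in\mathcal V.
\]
\end{lemma}
\begin{proof}
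By \citet{FRT}, there is a random sequence of nested partitions of $\mathcal V$, indexed by $l\in\mathbb Z$, with the following properties. The parts at level $l$ have diameter at most $2^l$, and there is a single part for large $l$. For distinct $v,v'$, the first level $l^\star$ at which they share a part satisfies $\EE2^{l^\star}=O(\log q)\|v-v'\|_2$.

Let a singleton represent itself, and let every other part inherit the representative of a largest child. Denote by $v_l$ the representative of the part that contains $v$ at level $l$. Whenever $v_{l-1}\ne v_l$, the size of this part at least doubles. So this happens at most $\log_2q$ times, and
\[
\sigma(v)=\sum_l\mathrm{top}_k(v_{l-1}-v_l)
\]
has the required sparsity. Only finitely many maps arise in this way. The vector $v-\sigma(v)$ is the representative of $\mathcal V$ plus one remainder for each level $l$, of $\ell_\infty$-norm at most $2^l/\sqrt k$. The remainders of $v$ and $v'$ agree for $l>l^\star$. The norm in the statement is thus at most $4\cdot2^{l^\star}/\sqrt k$.
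\end{proof}

\subsection{Main results}
We now combine these lemmas to bound the size of a network.

\begin{theorem}\label{Theorem:flow}
There are universal constants $c,K_0>0$ with the following property. Let $K=\min\{n,2^{c/\varepsilon}\}\ge K_0$. There are three sets of $n$ unit vectors such that every minimum-cost flow $\varepsilon$-formulation of their cost tensor in Eq.~\eqref{def:barycenter} has at least
\[
\exp(K^c)
\]
arcs.
\end{theorem}
\begin{proof}
Let $N$ be the largest multiple of $8$ with $48N\le K$, and take the vectors of Lemma~\ref{Lemma:fixed-cost}. We have $R=O(\log K)=O(c/\varepsilon)$. If $c$ is small enough, the subspace $W$ of the formulation therefore simulates $A$ with error $\delta\le10^{-8}/R$. We show that $\log s>2^{R/30}$. Since $R=\Theta(\log K)$, this proves the theorem after decreasing $c$.

Suppose that $\log s\le2^{R/30}$, and let $\bar x$ and $\Psi$ be given by Lemma~\ref{Lemma:criterion}. For a function $f$ on the nodes and an arc $e=(u,v)$, write $\nabla_ef=f(v)-f(u)$. The columns of $\Psi$ lie in $W$, so $\Psi_e=\nabla_e\varphi$ for some map $\varphi$ from the nodes to $\br^N$. After discarding isolated nodes, there are at most $2s$ nodes.

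Apply Lemma~\ref{Lemma:sparse} to the image of $\varphi$ with $k=\lfloor2^{R/5}\rfloor$, and let $\widehat\varphi=\sigma\circ\varphi$. Its values are $2^{R/4}$-sparse, since $k\log_2(2s)=O(2^{7R/30})$. By Eq.~\eqref{eq:rows}, with expectations taken over $\sigma$,
\[
\EE\|\nabla_e(\varphi-\widehat\varphi)\|_\infty\le O\Big(\frac{(\log s)^{3/2}}{\sqrt k}\Big)\bar x_e=O(2^{-R/20})\,\bar x_e\le\eta\bar x_e.
\]
The triangle inequality and the $\ell_\infty$-bound in Eq.~\eqref{eq:rows} now give
\[
\EE\|\nabla_e\widehat\varphi\|_\infty\le3\bar x_e.
\]
This bound has no factor that depends on $s$, which is the reason for the doubly exponential dependence on $1/\varepsilon$. With the maps of Lemma~\ref{Lemma:certificate}, define
\[
Y_e=\nabla_e\,\EE[y\circ\widehat\varphi],\qquad Z_e=\nabla_e\,\EE[z\circ\widehat\varphi+\varphi-\widehat\varphi].
\]
Then $\Psi=YA+Z$. The columns of $Y$ and $Z$ are differences of potentials, so they lie in $W$. Moreover, $\|Y_e\|_\infty\le51R\bar x_e$ and $\|Z_e\|_\infty\le4\eta\bar x_e$. By Eq.~\eqref{eq:criterion},
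\[
10^{-6}\le51R\delta+12\eta\le0.51\cdot10^{-6}+12\eta.
\]
This is false for large $N$, which completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{Theorem:flow} separates two marginals from three. For $m=2$, a network with $n^2$ arcs is exact. For $m=3$, error $c/\log_2n$ requires $\exp(n^c)$ arcs, and error $o(1/\log\log n)$ requires a superpolynomial number. The same bounds hold for every $m\ge3$, by letting the cost ignore the additional marginals.
\end{remark}

\section{Generalized Flows and Totally Unimodular Programs}\label{sec:general}
In this section, the elements of $W$ need not be differences of potentials. We instead decompose each row of $\Psi$ separately, and then project the columns back onto $W$. The task is to find a projection of small norm.

\subsection{Technical lemmas}
For a subspace $W\subseteq\br^s$, let $\lambda(W)$ be the spectral norm of the nonnegative matrix $|\Pi_W|$. Let $\Lambda(W)$ be the supremum of $\lambda(DW)$ over all nonsingular diagonal matrices $D$. Since $(DW)^\perp=D^{-1}W^\perp$, we have
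\begin{equation}\label{eq:dual}
\Lambda(W^\perp)\le\Lambda(W)+1.
\end{equation}
For incidence matrices, a bound on $\Lambda$ is known as localization of electrical flows. \citet{Schild} proved a bound of order $\log^2s$, and \citet{Gurel} improved it to order $\log s$. The first lemma follows the heat kernel and entropy argument of the latter work. We add a row scaling that makes it work for arbitrary gains.

\begin{lemma}\label{Lemma:two-sparse}
If $G$ has $s$ columns, each with at most two nonzero entries, then its row space $W$ satisfies $\Lambda(W)\le4\log(2s)+8$.
\end{lemma}
\begin{proof}
Column scaling preserves the hypothesis, so it suffices to bound $\lambda(W)$. Let $\chi_u$ denote the unit vector of row $u$, and write column $e$ as $\alpha_e\sigma_1\chi_u-\beta_e\sigma_2\chi_v$, with $\alpha_e,\beta_e\ge0$ and $\sigma_1,\sigma_2\in\{-1,1\}$.

We first remove the signs. Form a matrix with rows $(u,\pm1)$ and with the two columns $\alpha_e\chi_{(u,\pm\sigma_1)}-\beta_e\chi_{(v,\pm\sigma_2)}$ for each $e$. Its row space is the orthogonal sum of $\{(w,-w):w\in W\}$ and a space of vectors of the form $(w,w)$. Hence its projection has the block form $\left(\begin{smallmatrix}P_1&P_2\\P_2&P_1\end{smallmatrix}\right)$ with $\Pi_W=P_1-P_2$. Passing to the new matrix thus does not decrease $\lambda$.

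After deleting dependent rows and zero columns, and changing the signs of columns, we may assume the following. The matrix $G$ has full row rank and at most $2s$ rows, and its columns are $G_e=\alpha_e\chi_u-\beta_e\chi_v$ with $\alpha_e>0$ and $\beta_e\ge0$. We write $u\in e$ if $G_{ue}\ne0$.

It suffices to bound $w^\top|\Pi_W|w$ for a positive unit vector $w$. Let $\mu_u=\sum_{e\ni u}w_e^2$ and $\bar\mu=\sum_u\mu_u\le2$. The function $\frac12\|G^\top\theta\|_2^2-\sum_u\mu_u\log\theta_u$ has a minimizer $\theta>0$, which satisfies $\theta_u(GG^\top\theta)_u=\mu_u$. Multiplying each row $u$ by $\theta_u$, we may assume that $L=GG^\top$ satisfies $L\one=\mu$. Let $D=\mathrm{diag}(\mu)$. Then $L-D$ is the graph Laplacian with conductances $\alpha_e\beta_e$, and
\begin{equation}\label{eq:leak}
\sum_e(\alpha_e-\beta_e)^2=\one^\top L\one=\bar\mu.
\end{equation}
The heat kernel $\mathsf K_t=\exp(-tD^{-1}(L-D))D^{-1}$ is symmetric and nonnegative, and $\mathsf K_t\mu=\one$. Moreover, $L^{-1}=\int_0^\infty2e^{-2t}\,\mathsf K_tD\mathsf K_t\,dt$. Since $\Pi_W=G^\top L^{-1}G$, we obtain
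\begin{equation}\label{eq:heat}
w^\top|\Pi_W|w\le\int_0^\infty2e^{-2t}\sum_o\mu_o\Big(\sum_ew_e|\langle G_e,\mathsf K_t\chi_o\rangle|\Big)^2dt,
\end{equation}
where $o$ ranges over the rows.

Fix $o$, let $f=\mathsf K_t\chi_o$, and set $\widehat f_e=\sum_{u\in e}f_u$. Then $\sum_ew_e^2\widehat f_e=1$ and
\[
|\langle G_e,f\rangle|\le\sqrt{\alpha_e\beta_e}\,|f_u-f_v|+|\alpha_e-\beta_e|\widehat f_e.
\]
For $t>0$, the vector $f$ is positive on the component of $o$ and zero elsewhere, and we restrict the sums to this component. The entropy $\mathcal E_o(t)=\sum_u\mu_uf_u\log f_u$ satisfies $-\mathcal E_o'(t)=\sum_e\alpha_e\beta_e(f_u-f_v)\log(f_u/f_v)$. By the Cauchy--Schwarz inequality and the bound $2(a-b)^2/(a+b)\le(a-b)\log(a/b)$,
\[
\Big(\sum_ew_e|\langle G_e,f\rangle|\Big)^2\le\sum_e\frac{\langle G_e,f\rangle^2}{\widehat f_e}\le-\mathcal E_o'(t)+2\sum_e(\alpha_e-\beta_e)^2\widehat f_e.
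\]
The entropy decreases from $-\log\mu_o$, and by Jensen's inequality it stays above $-\log\bar\mu$. The first term therefore contributes at most $2\sum_o\mu_o\log(\bar\mu/\mu_o)\le2\bar\mu\log(2s)$ to Eq.~\eqref{eq:heat}. For each $e$ we have $\sum_o\mu_o\widehat f_e\le2$. By Eq.~\eqref{eq:leak}, the second term contributes at most $4\bar\mu$. Since $\bar\mu\le2$, the lemma follows.
\end{proof}

The second lemma treats totally unimodular matrices. We use the following known facts; see \citet{Oxley} for the terminology.
\begin{enumerate}
\item[(F1)] The column matroid of a totally unimodular matrix has a decomposition tree (\citealp{Seymour}, in the form of \citealp{Dinitz}; see also \citealp{Fomin}). Each node $t$ carries a regular matroid $M_t$ on a set $E_t$ that is graphic, cographic or of rank at most five. The sets of nonadjacent nodes are disjoint. Those of adjacent nodes share nothing, one non-loop element, or a three-element circuit of both matroids. The column matroid is obtained by performing the corresponding $1$-, $2$- and $3$-sums. That is, the representations over $\mathrm{GF}(2)$ are glued along the shared elements, which are then deleted.
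\item[(F2)] Two real representations of a binary matroid have the same row space up to a nonsingular diagonal scaling. In a binary matroid, a circuit and a cocircuit have an even number of common elements \citep{Oxley}.
\item[(F3)] Every vector in a real subspace is a sum of support-minimal vectors of the subspace that agree with it in sign on their supports \citep{Rockafellar}. In a row space, the minimal supports are the cocircuits of the column matroid.
\end{enumerate}

\begin{lemma}\label{Lemma:TU}
If $G$ is totally unimodular with $s\ge2$ columns, then its row space $W$ satisfies $\Lambda(W)=O(\log^2s)$.
\end{lemma}
\begin{proof}
We first express (F1) over the reals. Choose a real representation of each $M_t$, with row space $W_t\subseteq\br^{E_t}$. Different shared sets are disjoint. We can therefore scale the coordinates so that $W_t$ restricts to the plane $\zeta_1+\zeta_2+\zeta_3=0$ on each shared circuit. Gluing the representations gives the row space
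\[
\widehat W=\{x: x|_{E_t}\in W_t\text{ for all }t\},
\]
and every vector of every $W_t$ extends to a vector of $\widehat W$.

This real gluing has the same matroid as the gluing over $\mathrm{GF}(2)$. To see this, attach one node at a time along a shared set $T$. For a set $X$ on either side, $\mathrm{span}(X)\cap\mathrm{span}(T)$ is spanned by elements of $T$. Otherwise, contracting $X$ would turn a three-element circuit into three parallel non-loops. This is impossible in a binary matroid, since three equal nonzero vectors over $\mathrm{GF}(2)$ do not sum to zero. The rank of a union of sets from the two sides is thus determined by the two matroids, independently of the field. By (F2), any diagonal scaling of $W$ equals $V=D\widehat W|_{[s]}$ for a nonsingular diagonal $D$. We have to bound $\lambda(V)$.

Fix a node $t$. Its removal splits the tree into branches. For a branch $b$, let $S_b\subseteq[s]$ be the columns that it contains, and let $T_b$ be the set that it shares with $E_t$. For $\zeta\in W_t|_{T_b}$, let $J_b\zeta$ be the vector of least norm in
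\[
V_b(\zeta)=\{D(x|_{S_b}):x\in\widehat W,\ x|_{T_b}=\zeta\}.
\]
The map $J_b$ is linear, and its image is orthogonal to $V_b(0)$. Given $x|_{E_t}$, the values on different branches can be chosen independently. So $V$ is the orthogonal sum of the spaces $V_b(0)$ and
\[
V^t=\big\{\big(D(x|_{E_t\cap[s]}),\ (J_b(x|_{T_b}))_b\big):x\in W_t\big\}.
\]
In particular, $\Pi_V$ and $\Pi_{V^t}$ agree on every pair of columns that do not lie in a common branch.

We claim that
\begin{equation}\label{eq:triangle}
\|J_b\zeta\|_2^2=\sum_{e\in T_b}\theta_e\zeta_e^2\qquad\text{for some }\theta_e\ge0.
\end{equation}
This is clear if $|T_b|\le1$. On the plane $\zeta_1+\zeta_2+\zeta_3=0$, every quadratic form has a unique expression of this shape, so only the signs need proof. Choose $x\in\widehat W$ to minimize $\|D(x|_{S_b})\|_2$ subject to $\zeta_1=1$, where $\zeta=x|_{T_b}$. Decompose $x$ as in (F3), and discard the terms that vanish at the first element of $T_b$. The result is still a minimizer. By (F2), each remaining term restricts on $T_b$ to a positive multiple of $(1,-1,0)$ or $(1,0,-1)$. Hence this minimizer has $\zeta_3\le0$. Optimality in the direction $(0,1,-1)$ gives $\theta_2\zeta_2=\theta_3\zeta_3$. Since $\zeta_2=-1-\zeta_3$, we get $\theta_2=-(\theta_2+\theta_3)\zeta_3$. This is nonnegative because $\theta_2+\theta_3=\|J_b(0,1,-1)\|_2^2$. By symmetry, Eq.~\eqref{eq:triangle} holds.

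Let $\Gamma$ be the diagonal matrix on $E_t$ with entries $D_{ee}$ on $E_t\cap[s]$ and $\sqrt{\theta_e}$ on the shared elements. It has at most $3s$ nonzero entries, since $J_b=0$ when $S_b$ is empty. After the other coordinates are discarded, $\Gamma W_t$ represents a restriction of $M_t$. If $M_t$ is graphic or cographic, then (F2), Lemma~\ref{Lemma:two-sparse} and Eq.~\eqref{eq:dual} give $\lambda(\Gamma W_t)=O(\log s)$. If its rank is at most five, the Frobenius norm gives $\lambda(\Gamma W_t)\le\sqrt5$.

By Eq.~\eqref{eq:triangle}, $\Gamma\zeta\mapsto J_b\zeta$ is an isometry on a space of dimension at most two. Extend it by zero on the orthogonal complement, so that its Frobenius norm is at most $\sqrt2$. These maps and the identity on $E_t\cap[s]$ form a block diagonal matrix $U$ that maps $\Gamma W_t$ isometrically onto $V^t$. Thus $\Pi_{V^t}=U\Pi_{\Gamma W_t}U^\top$, and $|U|$ has spectral norm at most $\sqrt2$. We conclude that $\lambda(V^t)=O(\log s)$ for every node $t$.

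Finally, give node $t$ the weight $|E_t\cap[s]|$. Remove a node that leaves components of at most half the total weight, and recurse on the components of positive weight. There are $O(\log s)$ levels. Assign each pair of columns to the first removed node $t$ on the tree path between their nodes, endpoints included. On this pair, $\Pi_V$ agrees with $\Pi_{V^t}$. Both columns lie in the component from which $t$ was removed, and the components at one level are disjoint. The entries of $|\Pi_V|$ assigned at one level therefore form a block diagonal matrix of spectral norm $O(\log s)$. Summing over the levels proves the lemma.
\end{proof}

The third lemma turns these bounds into projections. For graphs, it is the passage from localization to oblivious routing of \citet{Goranci}.

\begin{lemma}\label{Lemma:projection}
For every subspace $W\subseteq\br^s$ and every positive $u\in\br^s$, there is a linear projection $P$ onto $W$ with $|P|u\le2\Lambda(W)u$.
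\end{lemma}
\begin{proof}
We may assume $W\ne\{0\}$, so that $\Lambda(W)\ge1$. The projections onto $W$ form an affine space, on which the functions $f_e(P)=(|P|u)_e/u_e$ are convex and nonnegative. If the claim fails, the separation theorem gives $\nu\in\Delta^s$ with $\sum_e\nu_ef_e(P)\ge2\Lambda(W)$ for all $P$. Mixing with the uniform distribution, we obtain a positive $\nu\in\Delta^s$ with $\sum_e\nu_ef_e(P)>\Lambda(W)$ for all $P$. However, for $D=\mathrm{diag}(\sqrt{\nu_e}/u_e)$, the projection $P=D^{-1}\Pi_{DW}D$ satisfies
\[
\sum_e\nu_ef_e(P)=\sum_{e,e'}\sqrt{\nu_e\nu_{e'}}\,|\Pi_{DW}|_{ee'}\le\Lambda(W).\qedhere
\]
\end{proof}

\subsection{Main results}
The following theorem covers both families of MOT problems and both forms in Definition~\ref{def:formulation}. By LP duality, it also covers programs with at most two variables per inequality.

\begin{theorem}\label{Theorem:general}
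There are universal constants $c,K_0>0$ with the following property. Let $K=\min\{n,1/\varepsilon\}\ge K_0$. Consider either the uniform-marginal family, or the fixed-cost family of Eq.~\eqref{def:barycenter} for three suitable sets of $n$ unit vectors. Every $\varepsilon$-formulation whose matrix is totally unimodular, or has at most two nonzero entries per column, has size at least $\exp(K^c)$.
\end{theorem}
\begin{proof}
Let $N$ be the largest multiple of $8$ with $96N^2\le K$. By Lemma~\ref{Lemma:fixed-cost} or Lemma~\ref{Lemma:uniform}, the subspace $W$ of the formulation simulates $A$ with error $\delta=O(1/N)$. It is the row space or the kernel of $G$. Hence Lemmas~\ref{Lemma:two-sparse} and~\ref{Lemma:TU} and Eq.~\eqref{eq:dual} give $\Lambda(W)=O(\log^2s)$.

Let $\bar x$ and $\Psi$ be given by Lemma~\ref{Lemma:criterion}, and let $k=\lfloor2^{R/4}\rfloor$. For each $e$, set $v_e=\mathrm{top}_k(\Psi_e)$. With the maps of Lemma~\ref{Lemma:certificate}, define
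\[
Y^0_e=y(v_e),\qquad Z^0_e=z(v_e)+\Psi_e-v_e.
\]
Then $\Psi=Y^0A+Z^0$. By Eq.~\eqref{eq:rows},
\[
\|Y^0_e\|_\infty\le34R\bar x_e,\qquad\|Z^0_e\|_\infty\le\big(2\eta+6\sqrt{(\log s)/k}\big)\bar x_e=O(\eta\sqrt{\log s})\,\bar x_e.
\]
For $\tau>0$, let $P$ be the projection of Lemma~\ref{Lemma:projection} for $u=\bar x+\tau\one$. Since $P\Psi=\Psi$, we have $\Psi=(PY^0)A+PZ^0$. The matrices $PY^0$ and $PZ^0$ have columns in $W$. They satisfy the displayed bounds with $\bar x_e$ replaced by $2\Lambda(W)(\bar x_e+\tau)$. Let $\tau\to0$ along a sequence on which both matrices converge. Applying Eq.~\eqref{eq:criterion} to the limits gives
\[
(\log s)^2\big(R/N+\eta\sqrt{\log s}\big)=\Omega(1).
\]
Since $R=O(\log N)$ and $\eta=N^{-\Omega(1)}$, we conclude that $\log s\ge N^{\Omega(1)}=K^{\Omega(1)}$.
\end{proof}

\begin{corollary}\label{Corollary:polytope}
Let $G$ be totally unimodular or have at most two nonzero entries per column. Suppose that an affine image of $\{f\ge0:Gf=b\}$ is within Hausdorff distance $\varepsilon$, in the $\ell_1$-norm, of the polytope of $n\times n\times n$ plans with uniform marginals. If $K=\min\{n,1/\varepsilon\}\ge K_0$, then $G$ has at least $\exp(K^c)$ columns.
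\end{corollary}
\begin{proof}
Let $\pi$ be the affine map. Then $C\mapsto-\min\{\langle C,\pi(f)\rangle:Gf=b,\ f\ge0\}$ is an $\varepsilon$-formulation of the uniform-marginal family.
\end{proof}

\begin{remark}
The polytope in Corollary~\ref{Corollary:polytope} is defined by $n^3$ nonnegative variables and a $0/1$ matrix with three ones per column. Passing from three nonzero entries per column to two thus costs an exponential factor in size, even with arbitrary real coefficients and error $1/n$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have shown that the MOT problem with three marginals cannot be approximated by a small flow problem. A minimum-cost flow formulation with error $\varepsilon$ needs size $\exp(\min\{n,2^{c/\varepsilon}\}^c)$, already for Wasserstein barycenters. Generalized flows and totally unimodular programs need size $\exp(\min\{n,1/\varepsilon\}^c)$. The obstruction that \citet{Lin22} found in the standard LP thus persists in every affine reformulation below these sizes.

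Three questions remain. First, our bounds do not grow with $n$ when $\varepsilon$ is a fixed constant, and we do not know whether networks of size $f(\varepsilon)\,\mathrm{poly}(n)$ exist. If they do, $f$ must be at least doubly exponential in $1/\varepsilon$. Second, we have not optimized the small constant $c$, and the upper bound of Example~\ref{example:cycle} is $2^{O(n\log n)}$. Third, our results concern a single LP whose data are affine in the input. They are not lower bounds on running time, and they leave open how much can be gained by solving an adaptive sequence of flow problems.

\end{document}
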